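# Parallel Linear Dynamical Systems without Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaul (2019) showed that reachable single-input, single-output linear dynamical systems (SISO LDS) can be parametrized by their eigenvalues and a row vector, and then run and differentiated in parallel across time. We give a simpler proof, with the same parameters and the same running time. In canonical form, the state consists of delayed copies of one scalar sequence, which is obtained by applying $n$ scalar recurrences in series. The derivative in an eigenvalue is obtained by applying one of these recurrences again, to the output. No eigenvectors appear, and repeated or zero eigenvalues need no separate treatment. We also correct and reprove the accompanying result on multiple-input, single-output (MISO) systems.

## 1. Introduction

An LDS updates its state by the rule $s_{t+1}=As_t+Bx_t$. When the state is a scalar, this recurrence is easy to evaluate in parallel (Blelloch, 1990; Martin & Cundy, 2018). For larger states the same method multiplies matrices, which is too expensive. One therefore wants to reduce an $n$-state system to $n$ scalar recurrences.

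Kaul (2019) does so by diagonalization. He derives the eigenvectors of a companion matrix and states a formula for one column of the inverse eigenvector matrix. The supplement of Kaul (2020) proves that formula by an adjugate computation. The shortest version of this approach that we know absorbs the eigenvectors into complex output weights, which amounts to a partial fraction expansion (Gupta et al., 2022; Parnichkun et al., 2024). All these versions require distinct eigenvalues, a limitation also noted by Yu & Fazekas (2025).

Signal processing offers another reduction, the cascade of low-order filters (Oppenheim & Schafer, 1989). Zhai & Paris (2026) run cascades of second-order filters in parallel by cyclic reduction, and theirs is the closest work we know to our forward pass. Obtaining derivatives by filtering the output again is an old technique in adaptive filtering (Shynk, 1989; Rao, 1993), and Forgione & Piga (2021) use it for neural networks. We claim none of these ingredients as new. Our point is that together they prove Kaul's theorem, for every spectrum, in a few lines.

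### 1.1. Our Contributions

Our main contribution is a proof of the following theorem, which is Proposition 1 of Kaul (2019). Systems that differ by a change of state basis are identified. Time is measured in parallel arithmetic steps, with shared memory.

**Proposition 1.** *The reachable SISO LDS with $n$ states are parametrized by their eigenvalues $\lambda_1,\dots,\lambda_n$ and a row vector $C\in\mathbb R^{1\times n}$. The only condition is the trivial one, that nonreal eigenvalues occur in conjugate pairs. From these parameters and inputs $x_1,\dots,x_T$, all outputs $y_t$ and all derivatives $\partial y_t/\partial\lambda_j$ and $\partial y_t/\partial C_i$ can be computed by $p$ processors in time $O(n(T/p+\log p))$.*

The proof shares two classical facts with the original: the canonical form (Lemma 1) and the parallel scalar recurrence (Lemma 2). We prove both. The eigendecomposition, its inversion, and differentiation through them are replaced by the identities

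$$y=\frac{z\sum_i C_iz^{n-i}}{\prod_j(1-\lambda_jz)}\,x,\qquad \frac{\partial y}{\partial\lambda_j}=\frac{z}{1-\lambda_jz}\,y,$$

where $z$ denotes delay by one step.

For completeness we also treat Kaul's second result, which Proposition 1 does not use. Its 2019 statement needs two corrections, as the examples in Section 3 show.

**Proposition 2.** *Let $(A,B,C,D)$ be a reachable MISO LDS with inputs $x_t\in\mathbb R^d$ and outputs $y_t$. For each of $k$ independent standard normal vectors $r\in\mathbb R^d$, run the SISO LDS $(A,Br,C,Dr)$ on the inputs $r^\top x_t$. Let $\hat y_t$ be the mean of their outputs. With $Z_t$ as in (4) and $\bar Z_t=(Z_t+Z_t^\top)/2$,*

$$\mathbf E(y_t-\hat y_t)^2=2\|\bar Z_t\|_F^2/k\le 2\|Z_t\|_F^2/k .$$

*The projected systems are almost surely reachable if every eigenspace of $A$ is one-dimensional, and are never reachable otherwise. In either case, each has the same input-output map as a reachable $n$-state SISO LDS.*

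## 2. Linear Dynamical Systems

An LDS with $n$ states and $d$ inputs, started at rest, is given by

$$s_1=0,\qquad s_{t+1}=As_t+Bx_t,\qquad y_t=Cs_t+Dx_t, \tag{1}$$

where $A,B,C,D$ are real matrices of sizes $n\times n$, $n\times d$, $1\times n$ and $1\times d$. It is SISO when $d=1$. As in Kaul (2019), we drop $D$ in Proposition 1, since $Dx_t$ can be added at the end. Nonzero initial states are discussed in Section 4.4.

### 2.1. Reachability and Canonical Form

**Definition 1 (Reachability).** *An LDS is reachable if suitable inputs can drive its state from $0$ to any vector in $\mathbb R^n$.*

The attainable states are spanned by the columns of the matrices $A^jB$. By Cayley–Hamilton, $j<n$ suffices. So a SISO LDS is reachable exactly when $K=[B,AB,\dots,A^{n-1}B]$ is invertible.

Given $\lambda=(\lambda_1,\dots,\lambda_n)$, write

$$\chi(X)=\prod_j(X-\lambda_j)=X^n+a_{n-1}X^{n-1}+\dots+a_0 .$$

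The coefficients are real exactly when the nonreal $\lambda_j$ occur in conjugate pairs. The *canonical system* $(A_\lambda,e_n,C)$ has the update

$$s_{t+1,i}=s_{t,i+1}\quad(i<n),\qquad s_{t+1,n}=x_t-\sum_{i=1}^n a_{i-1}s_{t,i}. \tag{2}$$

Thus $A_\lambda$ is the companion matrix of $\chi$, and has characteristic polynomial $\chi$. The next lemma (see Kailath, 1980) is the parametrization part of Proposition 1.

**Lemma 1.** *Every canonical system is reachable. Every SISO LDS $(A,B,C)$ has the same input-output map as a canonical system with the same eigenvalues. If it is reachable, the two differ by a change of basis.*

*Proof.* By (2), for $0\le j<n$ the first nonzero entry of $A_\lambda^je_n$ is in position $n-j$. So the matrix $K_\lambda$ with these columns is invertible.

Now let $A$ have eigenvalues $\lambda$. Multiplication by $A$ sends each column of $K$ to the next, and sends the last to $-\sum_{i<n}a_iA^iB$ by Cayley–Hamilton. That is, $AK=KA_\lambda^\top$. For the same reason, $A_\lambda K_\lambda=K_\lambda A_\lambda^\top$. Hence $P=KK_\lambda^{-1}$ satisfies $AP=PA_\lambda$ and $Pe_n=B$. So $P$ carries the states of $(A_\lambda,e_n,CP)$ to those of $(A,B,C)$, and their outputs agree. Finally, $P$ is invertible when $K$ is. □

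### 2.2. Series Representation

We identify a scalar sequence $u_1,u_2,\dots$ with the formal power series $u=\sum_{t\ge1}u_tz^t$, so no convergence or stability assumption is needed. Multiplication by $z$ is a delay. Comparing coefficients shows that

$$h=\frac{u}{1-\mu z}\quad\text{means}\quad h_0=0,\quad h_t=\mu h_{t-1}+u_t. \tag{3}$$

We call the map from $u$ to $h$ a *scan*. The first $T$ terms of a scan or a delay depend only on the first $T$ terms of its argument, so we store only those.

## 3. Approximating MISO with SISO

The random projection is an instance of randomized trace estimation (Girard, 1989; Hutchinson, 1989).

*Proof of Proposition 2.* Define the $d\times d$ matrix

$$Z=Z_t=x_tD+\sum_{\tau=1}^{t-1}x_\tau CA^{t-1-\tau}B. \tag{4}$$

Unrolling (1) shows that $y_t=\operatorname{tr}Z$, and that the system projected along $r$ outputs $r^\top Zr$. Its error is

$$r^\top Zr-\operatorname{tr}Z=\sum_i\bar Z_{ii}(r_i^2-1)+2\sum_{i<j}\bar Z_{ij}\,r_ir_j .$$

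The variables $r_i^2-1$ and $r_ir_j$ are centered and pairwise uncorrelated, with variances $2$ and $1$ respectively. So the error is centered, with variance $2\|\bar Z\|_F^2\le2\|Z\|_F^2$. Averaging $k$ independent copies divides the variance by $k$.

The complex row vectors annihilating every $A^jB$ form an $A$-invariant space. Hence a system is unreachable exactly when some left eigenvector $\ell$ of $A$ has $\ell B=0$, which is the Hautus test. If all eigenspaces are lines, there are finitely many $\ell$ up to scaling. Each has $\ell B\ne0$, so almost surely each has $\ell Br\neq0$. A larger eigenspace contains a nonzero $\ell$ with $\ell Br=0$, whatever $r$ is. The last assertion follows from Lemma 1. □

The 2019 statement asserts equality with $2\|Z_t\|_F^2/k$, and almost sure reachability for every $A$. For a counterexample to the first, take $n=k=1$, $A=C=1$, $B=(1,0)$, $D=0$ and $x_1=(0,1)^\top$. The error at time $2$ is $r_1r_2$, which has variance $1$, whereas $2\|Z_2\|_F^2=2$. For the second, take $A=B=I_2$.

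## 4. Parallelizing Reachable SISO LDS

We first recall how to compute one scan in parallel. We then explain why the scans are better arranged in series than side by side, and finish the proof.

### 4.1. Parallel Scalar Recurrences

The following is the standard odd-even reduction (Ladner & Fischer, 1980; Blelloch, 1990).

**Lemma 2.** *For any $\mu\in\mathbb C$, the first $T$ terms of the scan (3) can be computed by $p$ processors in time $O(T/p+\log p)$.*

*Proof.* The even terms satisfy

$$h_{2t}=\mu^2h_{2t-2}+(\mu u_{2t-1}+u_{2t}),$$

which is a scan of length $\lfloor T/2\rfloor$. Form its inputs in parallel, solve it recursively, and fill in the odd terms in parallel by (3). Level $m$ of the recursion takes time $O(1+T/(2^mp))$, for a total of $O(1+T/p+\log T)$. This is within the bound, since $1+\log_2T\le 2T/p+\log_2p$. □

### 4.2. Sums versus Products

This subsection is motivation only. Diagonalization expresses the output as a *sum* of scans:

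$$y=\sum_j\rho_j\,\frac{zx}{1-\lambda_jz},\qquad \rho_j=\frac{\sum_iC_i\lambda_j^{i-1}}{\prod_{l\ne j}(\lambda_j-\lambda_l)}.$$

The effort goes into the weights $\rho_j$. They must be derived, evaluated and differentiated, and they are undefined when two eigenvalues coincide. Treating them as free parameters avoids that effort but proves less. A diagonal SISO system with a repeated eigenvalue is never reachable, because two rows of $K$ are proportional. Moreover, the reachable system with $y=zx/(1-z/2)^2$ has a double pole, so it is not a sum of this kind at all.

A *product* of scans needs no weights, and it can be read directly from (2).

### 4.3. Explicit Factorization

*Proof of Proposition 1.* By Lemma 1, it remains to run and differentiate the canonical system. Let $w=\sum_ts_{t,n}z^t$ be its last state coordinate. By the first equation of (2), coordinate $i$ is $z^{n-i}w$. The second equation then reads

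$$(1+a_{n-1}z+\dots+a_0z^n)\,w=zx .$$

The polynomial on the left is $z^n\chi(1/z)=\prod_j(1-\lambda_jz)$. Therefore

$$w=\frac{zx}{(1-\lambda_1z)\cdots(1-\lambda_nz)},\qquad y=\sum_{i=1}^nC_i\,z^{n-i}w. \tag{5}$$

Each coefficient of these series is a polynomial in $\lambda$ and $C$, so we may differentiate term by term. Only one factor involves the variable $\lambda_j$, and so

$$\frac{\partial y}{\partial C_i}=z^{n-i}w,\qquad \frac{\partial y}{\partial\lambda_j}=\frac{zy}{1-\lambda_jz}. \tag{6}$$

Computing $w$ takes $n$ successive scans. Forming its $n$ delayed copies, and combining them into $y$, takes time $O(n\lceil T/p\rceil)$. Each eigenvalue derivative takes one more scan. There are $2n$ scans in all, so Lemma 2 gives total time $O(n(T/p+\log p))$. □

The procedure is summarized below. It uses only additions and multiplications of scalars, and never computes the coefficients $a_i$.

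**Parameters:** $C\in\mathbb R^{1\times n}$ and $\lambda_1,\dots,\lambda_n$, with nonreal values in conjugate pairs.

**Algorithm:**

1. Set $w\leftarrow zx$. For $j=1,\dots,n$, set $w\leftarrow w/(1-\lambda_jz)$.
2. Output $y=\sum_iC_iz^{n-i}w$. The sequences $z^{n-i}w$ are both the state coordinates and the derivatives in $C$.
3. For $j=1,\dots,n$, output $\partial y/\partial\lambda_j=zy/(1-\lambda_jz)$.

### 4.4. Variants

Write $\partial_j$ for $\partial/\partial\lambda_j$.

**Real coordinates.** Kaul's parameters for a conjugate pair are the real numbers $\alpha,\beta$ with $\lambda_j,\lambda_l=\alpha\pm\mathrm i\beta$. The chain rule gives $\partial_\alpha y=\partial_jy+\partial_ly$ and $\partial_\beta y=\mathrm i(\partial_jy-\partial_ly)$, within the same time bound.

One can also cover real and conjugate pairs at once, at the cost of one square root per pair. Write each pair as $\alpha\pm\sqrt\gamma$ with $\alpha,\gamma\in\mathbb R$, and add one real eigenvalue if $n$ is odd. Every point of $\mathbb R^{2n}$ then describes a reachable system, and every reachable system occurs. A pair contributes the factor $(1-\alpha z)^2-\gamma z^2$ to the denominator of (5). So $\partial_\alpha y$ is as before, and $\partial_\gamma y=z^2y/((1-\lambda_jz)(1-\lambda_lz))$ takes two scans.

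**Initial states.** An initial state is not among the data of Proposition 1. Still, a fixed canonical state $s_1=\sigma$ can be handled, with $T+n$ in place of $T$ in the bound. Let $q=\prod_j(1-\lambda_jz)$. Extend $w$ backwards by $w_{1-n+i}=\sigma_i$ for $1\le i\le n$, so that $s_{t,i}=w_{t-n+i}$ for all $t\ge1$. Then $qw=g+zx$, where $g$ consists of the terms of degree at most $1$ in $q\sum_i\sigma_iz^{1-n+i}$. We obtain $g$ by multiplying by the factors of $q$ in turn, and $w$ by $n$ scans. This gives $y$ and its derivatives in $C$.

For $\lambda_j$, one scan gives $u=(g+zx)/(1-\lambda_jz)$, and differentiation gives $q\,\partial_jw=zu+\partial_jg$. The left side has only terms of degree at least $2$, while $\partial_jg$ has no such terms. Hence

$$q\,\partial_jw=z\sum_{t\ge1}u_tz^t=\frac{z^2(u_1+x)}{1-\lambda_jz},\qquad\text{so}\qquad \partial_jy=\frac{z(u_1H+Hx)}{1-\lambda_jz},$$

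where $H=z\sum_iC_iz^{n-i}/q$. The series $H$ and $Hx$ are computed once, as in (5), and each derivative then costs one further scan.

## 5. Future Work

Our analysis, like the original, assumes exact arithmetic. The cascade never divides by a gap between eigenvalues, but its rounding errors may depend on the order of the factors, and we have not bounded them. Also, its $n$ forward scans run one after another. This meets the bound of Proposition 1, but the scans of a diagonal system can run simultaneously when processors far outnumber time steps. It would be useful to have an equally short algorithm for that regime which still allows repeated eigenvalues.
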